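# Medians, Curvature and a Metric Characterization of JBW-Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bures–Wasserstein distance, defined through measurements, on the positive cone of a base norm Banach space. On a symmetric cone its square is twice the divergence $\Phi_{1/2}$ of Kum, Lim and Yun. We prove that the space is the predual of a JBW-algebra if and only if its cone, with this distance, is a length space of nonnegative curvature. The condition can be tested on median problems with at most three points. Nothing is assumed about dimension, faces, spectral decompositions or symmetries, and the Jordan product is recovered by an explicit formula. With one further continuity condition, this characterizes the state spaces of unital JB-algebras among all compact convex sets.

## 1. Introduction

The Bures–Wasserstein distance on positive semidefinite matrices arises in operator algebras [7, 22] and in optimal transport [5], and it has nonnegative curvature [21]. Kum, Lim and Yun [14] carried its square to symmetric cones as the member $\Phi_{1/2}$ of a family of divergences. They studied the associated medians and asked whether $\sqrt{\Phi_{1/2}}$ is still a distance.

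Their formulas use the Jordan product, but the distance does not need it. By a theorem of Fuchs and Caves [10], it is the largest Hellinger distance that a measurement can produce. This description makes sense on any cone with a trace [13]. One may therefore ask which cones share the metric geometry of the matrix case.

In this paper we answer that question for base norm spaces of arbitrary dimension. The cone is a length space of nonnegative curvature exactly when the dual space is a JBW-algebra, the Jordan counterpart of a von Neumann algebra.

Characterizations of Jordan structure begin with the Koecher–Vinberg theorem [9]. In infinite dimensions, the closest to ours are those of Alfsen and Shultz [2] for state spaces of JB-algebras and of Iochum and Shultz [12] for normal state spaces of JBW-algebras. Both start from axioms on faces and spectral decompositions. Walsh [23] and Roelands and Tiersma [18] start from an order-reversing symmetry of the cone. Finite-dimensional results with operational axioms include [4, 17]. Our hypothesis concerns only the underlying metric space, so it is preserved by nonlinear isometries. The idea that statistical distance should explain the quantum formalism goes back to Wootters [24]. The passage from the algebra to the metric is described in [6, 8], and we go in the opposite direction.

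In our setting the cone may have no interior points and no extreme rays, and nearly optimal measurements may have arbitrarily large outcomes. The main step of the proof is a maximum principle which confines these outcomes to the range of the quantity being measured.

The paper is arranged as follows. Section 2 states the main theorem. Section 3 shows that Jordan cones have the required geometry. Section 4 develops a duality between measurements and parabolas in the cone. Section 5 studies the Hessian of the divergence, and Section 6 treats medians of two points. The maximum principle is proved in Section 7 and the product is constructed in Section 8. Section 9 gives two applications, and Section 10 ends with a question.

## 2. Problem setting

Throughout, $V$ is a *base norm space*. That is, $V$ is a real Banach space with a closed convex cone $K$ and a functional $e\in V^*$ such that $V=K-K$, $e(x)=\|x\|$ on $K$, and
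$$\|v\|=\inf\{e(x)+e(y)\mid x,y\in K,\ v=x-y\}.$$
We order $V$ by $K$ and $E:=V^*$ by the dual cone $E_+$. The unit ball of $E$ is then $[-e,e]$. Every proper cone in a Euclidean space, with $e$ interior to its dual cone, is an example. We call $x,y\in K$ *comparable* if each is dominated by a multiple of the other.

A *measurement* is a finite family $(c_i)$ in $E_+$ with $\sum_i c_i=e$. Taking the supremum and infimum over all measurements, put
$$d(x,y)^2=\sup\sum_i\Big(\sqrt{c_i(x)}-\sqrt{c_i(y)}\Big)^2,\qquad F(x,y)=\inf\sum_i\sqrt{c_i(x)c_i(y)},$$
and let
$$\Phi(x,y)=\tfrac12d(x,y)^2=\tfrac12e(x+y)-F(x,y).$$
Since $\|v\|=\sup\sum_i|c_i(v)|$, we have
$$\|x-y\|\le\big(\sqrt{e(x)}+\sqrt{e(y)}\big)\,d(x,y),\qquad d(x,y)^2\le\|x-y\|. \tag{2.1}$$
Thus $d$, a supremum of pseudometrics, is a complete metric on $K$ inducing the norm topology.

Two more estimates follow by applying each $c_i$ separately. For any measurement and any $\lambda_i>0$,
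$$d(x,y)^2\ge\sum_i\big((1-\lambda_i)c_i(x)+(1-\lambda_i^{-1})c_i(y)\big). \tag{2.2}$$
If $p(s)=x+2sv+s^2z$ lies in $K$ for all real $s$, then
$$d(p(s),p(s'))\le|s-s'|\sqrt{e(z)}. \tag{2.3}$$

For $a_1,\dots,a_m\in K$ and a positive probability vector $\omega$, consider the following conditions on the median problem.

**(M1)** $\displaystyle\inf_{x\in K}\sum_{j=1}^m\omega_j\Phi(a_j,x)\ \ge\ \sum_{i<j}\omega_i\omega_j\Phi(a_i,a_j)$ for all $a_j$ and $\omega$.

**(M2)** Equality holds when $m=2$.

For a complete metric space, (M2) says that it is a length space. For a complete length space, (M1) for all $m$ is equivalent to nonnegative curvature in the sense of Alexandrov [1, 15, 20]. We take these conditions as the definition and use no other comparison geometry.

Finally, for $x\in K$ and $A\in E$ define the least second moment
$$G_x(A)=\inf\Big\{\sum_i\lambda_i^2c_i(x)\ \Big|\ (c_i)\text{ a measurement},\ \lambda_i\in\mathbb R,\ \sum_i\lambda_ic_i=A\Big\}.$$
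If $\|A\|\le1$, the measurement $(e\pm A)/2$ with $\lambda=\pm1$ is admissible. Hence $0\le G_x(A)\le\|A\|^2e(x)$ for all $A$. As an infimum of continuous linear functions, $G_x(A)$ is superadditive and upper semicontinuous in $x$.

We can now state our main result.

**Theorem 2.1.** *For a base norm space $V$ the following are equivalent.*

1. *$V^*$ has a product making it a JBW-algebra with the given norm and order and with identity $e$.*
2. *$(K,d)$ is a length space of nonnegative curvature, that is, (M1) holds for all $m$ and (M2) holds.*
3. *(M1) holds for $m=3$ and (M2) holds.*

*In this case the product is determined by $A^2(x)=G_x(A)$ for $x\in K$.*

## 3. JBW-algebras and symmetric cones

We recall a few facts from [3, 11]. A JB-algebra is a real Jordan Banach algebra in which $\|A^2\|=\|A\|^2$ and $\|A^2\|\le\|A^2+B^2\|$. A JBW-algebra is a JB-algebra that is a dual Banach space.

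Write $L_AB=A\circ B$ and $U_A=2L_A^2-L_{A^2}$. In a JBW-algebra, $U_A$ is positive and weak\* continuous, and we denote its preadjoint by $U_A^*$. Every element is a norm limit of combinations of orthogonal idempotents with sum $e$. Inversion has derivative $-U_{B^{-1}}$ at $B$, and
$$U_{A-B^{-1}}B=U_AB-2A+B^{-1}. \tag{3.1}$$
The product of a unital JB-algebra is determined by its order and identity. We shall also use the following criterion.

**Theorem 3.1.** ([11, Proposition 3.1.6]) *Suppose that a complete order unit space has a Jordan product for which the order unit $e$ is the identity, and that $-e\le A\le e$ implies $0\le A^2\le e$. Then it is a JB-algebra.*

For the rest of this section $E$ is a JBW-algebra. The next statement is a Jordan form of Sakai's Radon–Nikodym theorem [19].

**Proposition 3.2.** *If $x,y\in K$ are comparable, there is a positive invertible $A\in E$ with $y=U_A^*x$ and $d(x,y)^2=(e-A)^2(x)$. Moreover, for all $B,C\in E$,*
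$$d(U_B^*x,U_C^*x)^2\le(B-C)^2(x). \tag{3.2}$$

*Proof.* Inequality (3.2) is (2.3) for $p(s)=U^*_{B+s(C-B)}x$.

Let $r^{-2}x\le y\le r^2x$ with $r\ge1$. For positive invertible $B$ put $\psi(B)=B(y)+B^{-1}(x)$. By (3.1), $B^{-1}(x)=\max_A(2A-U_AB)(x)$, so $\psi$ is weak\* lower semicontinuous. It therefore attains a minimum on $[r^{-1}e,re]$.

Given any positive invertible $B$, let $B_+=(B-re)_+$ and $B_-=(r^{-1}e-B)_+$. Then $B'=B-B_++B_-$ lies in this interval, and functional calculus gives
$$\psi(B)-\psi(B')\ge B_+(y-r^{-2}x)+B_-(r^2x-y)\ge0.$$
So the minimizer $B$ on the interval is a global minimizer. The derivative of $\psi$ vanishes there, which means that $y=U_A^*x$ with $A=B^{-1}$.

Spectral approximation in (2.2) gives
$$d(x,y)^2\ge(e-A)(x)+(e-A^{-1})(y)=(e-A)^2(x),$$
and (3.2) gives the reverse inequality. $\square$

*Proof of (1) $\Rightarrow$ (2) in Theorem 2.1.* By (2.1) we may add a small multiple of $x+\sum_ja_j$ to every point. So assume that $x,a_1,\ldots,a_m$ are comparable, and write $a_j=U_{A_j}^*x$ as above. The seminorm $|A|=A^2(x)^{1/2}$ comes from a semi-inner product, so
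$$\sum_{i<j}\omega_i\omega_jd(a_i,a_j)^2\le\sum_{i<j}\omega_i\omega_j|A_i-A_j|^2\le\sum_j\omega_j|A_j-e|^2=\sum_j\omega_jd(a_j,x)^2.$$
This is (M1). For (M2) we may again take $a_1,a_2$ comparable, with $a_2=U_A^*a_1$. By (3.2), the point $U^*_{\omega_1e+\omega_2A}a_1$ attains the lower bound. $\square$

Now let $V$ be a Euclidean Jordan algebra and $e=\operatorname{tr}$. Then $U_A^*$ is the quadratic representation $P(A)$. For invertible $x,y\in K$, the Riccati equation $y=P(A)x$ gives $A=x^{-1}\#y$. Hence
$$F(x,y)=A(x)=\operatorname{tr}\big(P(x^{1/2})y\big)^{1/2},$$
and $\Phi$ is the divergence $\Phi_{1/2}$ of [14]. This answers the question posed there.

**Corollary 3.3.** *On every closed symmetric cone, including the exceptional one, $\sqrt{\Phi_{1/2}}$ is a complete length metric of nonnegative curvature.*

The implication (2) $\Rightarrow$ (3) is trivial. Sections 4–8 prove (3) $\Rightarrow$ (1).

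## 4. Measurements and parabolas

In this section $V$ is an arbitrary base norm space.

A *labelled measurement* $\pi=(c_i,\lambda_i)$ is a measurement with real labels $\lambda_i$. We write $\pi(f)=\sum_if(\lambda_i)c_i$ and $\pi_k=\pi(\lambda^k)$. A *generalized measurement* on a compact interval $J$ is a positive linear map $\pi\colon C(J)\to E$ with $\pi(1)=e$. These maps form a compact set for pointwise weak\* convergence. By partitions of unity, each is a pointwise norm limit of labelled measurements. Thus inequalities for labelled measurements pass to generalized ones.

We identify a triple $(x,v,z)\in V^3$ with the polynomial $P(\lambda)=\lambda^2x-2\lambda v+z$. We call it a *parabola*, and write $P\in\mathcal Q$, if $P(\lambda)\in K$ for all real $\lambda$. Equivalently, for each $c\in E_+$ there are $\xi,\eta\in\mathbb R^2$ with
$$c(x)=|\xi|^2,\qquad c(v)=\langle\xi,\eta\rangle,\qquad c(z)=|\eta|^2. \tag{4.1}$$
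In that case $c(P(\lambda))=|\lambda\xi-\eta|^2$. It follows that $x,z\in K$ and $\|v\|^2\le e(x)e(z)$. We remain in $\mathcal Q$ if we exchange $x$ and $z$, increase either of them, or change the sign of $v$.

The *gap* of $\pi$ on $P$ is
$$\pi[P]=\pi_2(x)-2\pi_1(v)+e(z).$$
For a labelled measurement it equals $\sum_ic_i(P(\lambda_i))$. Hence for $P\in\mathcal Q$ the gap is nonnegative, and
$$G_x(A)\ge2A(v)-e(z)\quad\text{for all }A\in E. \tag{4.2}$$
If the labels lie in $[-R,R]$, inserting the weights $\lambda_i$ in the sum gives
$$|\pi_3(x)-2\pi_2(v)+\pi_1(z)|\le R\,\pi[P]. \tag{4.3}$$

For $x\in K$ let $V_x$ be the space of those $v$ with $-rx\le v\le rx$ for some $r\geq 0$, and let $\|v\|_x$ be the least such $r$. The *Fisher information* of $v\in V_x$ is
$$I_x(v)=\sup_{(c_i)}\sum_i\frac{c_i(v)^2}{c_i(x)}=\sup_\pi\big(2\pi_1(v)-\pi_2(x)\big), \tag{4.4}$$
where terms with $c_i(x)=0$ are omitted. The best labels are $c_i(v)/c_i(x)$, which are bounded by $\|v\|_x$. So the supremum is attained by a generalized measurement on $[-\|v\|_x,\|v\|_x]$. The function $I_x^{1/2}$ is a norm, $\|v\|^2\le e(x)I_x(v)$, and $I_x(v)$ is convex and decreasing in $x$.

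The first lemma is the familiar duality of state discrimination [25].

**Lemma 4.1.** *For $f_1,\dots,f_N\in V$,*
$$\inf\{e(z)\mid z\ge f_i\text{ for all }i\}=\max_{(c_i)}\sum_ic_i(f_i).$$

*Proof.* The left side is a finite sublinear function on $V^N$. The linear functionals that it dominates are exactly the measurements with $N$ outcomes. Apply the Hahn–Banach theorem. $\square$

Let $\Lambda_n=\frac1n\mathbb Z\cap[-n,n]$.

**Lemma 4.2.** *Let $x\in K$, and suppose that $P=(x,v,z)$ takes values in $K$ on $\Lambda_n$. Then $(x+n^{-2}z,\,v,\,z+n^{-2}x)\in\mathcal Q$. If $v\in V_x$ and $\|v\|_x\le n$, then also $(x,v,z+n^{-2}x)\in\mathcal Q$.*

*Proof.* Note that $z=P(0)\in K$. Comparison with linear interpolation gives $P(\lambda)\ge-x/(4n^2)$ on $[-n,n]$. From $P(\pm n)\ge0$ we get $\pm2v\le nx+z/n$. Thus for $|\lambda|\ge n$,
$$P(\lambda)\ge(1-|\lambda|/n)z\ge-\lambda^2z/(4n^2).$$
If $\|v\|_x\le n$, then $P(\lambda)\ge P(n)$ for $\lambda\ge n$ and $P(\lambda)\ge P(-n)$ for $\lambda\le-n$. $\square$

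Apply Lemma 4.1 to $f_\lambda=2\lambda v-\lambda^2x$, $\lambda\in\Lambda_n$, and then use Lemma 4.2. Since gaps are nonnegative, we obtain
$$I_x(v)=\inf\{e(z)\mid(x,v,z)\in\mathcal Q\},\qquad v\in V_x. \tag{4.5}$$

There is a similar duality for $G_x$. It requires a small perturbation of $x$, and it controls the second moment in norm.

**Lemma 4.3.** *Let $x\in K$, $\|A\|\le1$ and $M\ge3$. There are labelled measurements $\pi^n$ and parabolas $P_n=(x+\rho_n,v_n,z_n)$, with $\rho_n\in K$ and $v_n\in V_{x+\rho_n}$, such that*
$$\pi^n_1=A,\qquad\pi^n_2\le Me,\qquad\pi^n[P_n]\to0,$$
$$\limsup e(z_n)\le4e(x),\qquad\limsup e(\rho_n)\le\frac{2e(x)}{M-2}.$$

*Proof.* Fix $n\ge2$. For $f=(f_\lambda)_{\lambda\in\Lambda_n}$ put
$$q(f)=\inf\{e(z)-2A(v)+Me(\rho)\mid\rho\in K,\ \lambda^2\rho-2\lambda v+z\ge f_\lambda\text{ for all }\lambda\in\Lambda_n\}.$$
Applying $(e\pm A)/2$ to the constraints at $\lambda=\pm1$ shows that $q>-\infty$. Thus $q$ is finite and sublinear.

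Choose a linear functional $(c_\lambda)$ dominated by $q$ and equal to $q$ at $f_\lambda=-\lambda^2x$. Testing on $f\le0$ and on $f_\lambda=\lambda^2\rho-2\lambda v+z$ shows that $\pi=(c_\lambda,\lambda)$ is a labelled measurement with $\pi_1=A$ and $\pi_2\le Me$. There is a feasible triple $(\rho,v,z)$ with
$$e(z)-2A(v)+Me(\rho)+\pi_2(x)\le1/n.$$
Hence $P=(x+\rho,v,z)$ takes values in $K$ on $\Lambda_n$, and $\pi[P]\le1/n$.

Applying $(e\pm A)/2$ to $P(\pm2)$ gives $4A(v)\le4e(x+\rho)+e(z)$. Therefore
$$\tfrac12e(z)+(M-2)e(\rho)\le2e(x)+1/n.$$
Now put $\rho_n=\rho+n^{-2}z$, $v_n=v$ and $z_n=z+n^{-2}(x+\rho)$. Lemma 4.2 gives $P_n\in\mathcal Q$, and the gap changes by $O(n^{-2})$. Finally, $\pm2v\le x+\rho+z$ shows that $v\in V_{x+\rho_n}$. $\square$

## 5. The Hessian of the divergence

From here to the end of Section 8 we assume condition (3) of Theorem 2.1.

For $v,w\in V_x$, the ratios $c(x+tv)/c(x)$ and $c(x+tw)/c(x)$ are $1+O(t)$, uniformly over $c\in E_+$ with $c(x)>0$. Hence
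$$\Phi(x+tv,x+tw)=\frac{t^2}8I_x(v-w)+O(|t|^3).$$
We first show that this Hessian is a quadratic form, as the definition of a divergence requires.

**Proposition 5.1.** *For every $x\in K$, $I_x(v)=\langle v,v\rangle_x$ for an inner product on $V_x$, and $G_x$ is a quadratic form on $E$.*

*Proof.* Apply (M1) to $x+tv$, $x-tv$, $x+tw$ with weights $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon$, using $x$ as a competitor. Letting $t\to0$ and then $\varepsilon\to0$ gives
$$I_x(v+w)+I_x(v-w)\le2I_x(v)+2I_x(w).$$
Replacing $(v,w)$ by $(v+w,v-w)$ gives the opposite inequality. So the parallelogram law holds.

Consequently $I_y^*(A)=\sup_{v\in V_y}(2A(v)-I_y(v))$ is a quadratic form in $A$. It increases with $y$, and $I_y^*\le G_y$ by (4.4). For $\|A\|\le 1$, Lemma 4.3 gives
$$I^*_{x+\rho_n}(A)\ge2A(v_n)-e(z_n)\ge G_x(A)-o(1).$$
Here $e(\rho_n)$ is as small as we wish if $M$ and $n$ are large. For finitely many $A$, we can add the corresponding perturbations to obtain a single small $\rho$. Upper semicontinuity of $G$ then shows that $I^*_{x+\rho}$ is close to $G_x$ at all of them. Thus $G_x$ is a pointwise limit of quadratic forms. $\square$

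In particular $G_x$ is norm continuous. It follows that
$$\pi_2(x)\ge G_x(\pi_1) \tag{5.1}$$
for generalized measurements as well as labelled ones.

The next lemma shows that minimizers in (4.5) are stable and depend quadratically on $v$.

**Lemma 5.2.** *Let $r\ge1$, $0<\delta\le1$, and let $x\in K$ with $e(x)\le r$. For $k=1,\dots,N$ let $(x,v_k,z_k)\in\mathcal Q$ with $\|v_k\|_x\le r$ and $e(z_k)\le I_x(v_k)+\delta$. Suppose that $\sum_k|\alpha_k|\le r$ and $\sum_k\alpha_kv_k\otimes v_k=0$. Then $\zeta=\sum_k\alpha_kz_k$ satisfies*
$$\|\zeta\|\le C\delta^{1/4},$$
*where $C$ depends only on $N$ and $r$.*

*Proof.* All constants below depend only on $N$ and $r$. Let $y=x+\rho$, where $\rho\in K$, $e(\rho)=O(\delta)$ and $z_1,\ldots,z_N\in V_y$. We claim that
$$|\langle w,\zeta\rangle_y|\le C\,(I_y(w)+\delta)\qquad\text{whenever }\|w\|_y\le1. \tag{5.2}$$

Optimal labels for $v_k$ are bounded by $r$, so $I_y(v_k)\ge I_x(v_k)-r^2e(\rho)$. Thus $(y,v_k,z_k)\in\mathcal Q$ and $e(z_k)\le I_y(v_k)+O(\delta)$.

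Let $L$ be the span of $w$ and the $v_k$. For each $v\in L$, the function $a\mapsto I_{y+a}(v)$ is convex near $0\in L$, and hence differentiable almost everywhere. A quadratic form on $L$ is determined by finitely many values. So there are arbitrarily small $a$ at which all these functions are differentiable. If $\|a\|_y\le\eta<1$, then $I_{y+a}$ lies between $(1+\eta)^{-1}I_y$ and $(1-\eta)^{-1}I_y$, and $(y+a,v_k,(1-\eta)^{-1}z_k)\in\mathcal Q$. By continuity, we may therefore assume in proving (5.2) that differentiability holds at $a=0$. Put
$$T(a;v)=-\frac{d}{ds}\Big|_{s=0}I_{y+sa}(v),\qquad a,v\in L.$$
This is linear in $a$ and quadratic in $v$. Let $T(a;v,v')$ be its polarization in $v$.

Let $\pi$ attain (4.4) for $v'\in L$ at $y$. The inequality $2\pi_1(v)-\pi_2(y')\le I_{y'}(v)$ is an equality at $(y',v)=(y,v')$. Differentiating there gives
$$\pi_1=\langle v',\cdot\rangle_y\ \text{ on }V_y,\qquad\pi_2=T(\cdot\,;v')\ \text{ on }L,\qquad\pi_2(y)=I_y(v').$$
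Varying the labels to $\lambda+s\lambda^2$ gives $\pi_3(y)=\pi_2(v')$. Taking $v'=w$, we note that $|T(w;w)|\le\|w\|_yI_y(w)$.

Now take $(v,z)=(v_k,z_k)$ and $v'=v\pm w$. The gap of $\pi$ on $(y,v,z)$ is $I_y(w)+e(z)-I_y(v)$. Hence (4.3) reads
$$\big|\langle v\pm w,z\rangle_y-T(v\mp w;\,v\pm w)\big|\le C(I_y(w)+\delta).$$
Subtracting the two versions gives
$$\langle w,z\rangle_y=2T(v;v,w)-T(w;v)-T(w;w)+O(I_y(w)+\delta).$$
The first two terms are quadratic in $v$, so they cancel when we sum with the coefficients $\alpha_k$. This proves (5.2).

We apply (5.2) twice. Let $b=r\sum_kz_k$, so that $\pm\zeta\le b$ and $e(b)\le C$. Take $y_1=x+\delta b$ and $w=\delta\zeta$. Since $\delta I_{y_1}(\zeta)\le e(b)$, inequality (5.2) gives $I_{y_1}(\zeta)\le C$.

By (4.5) there is $b'$ with $(y_1,\zeta,b')\in\mathcal Q$ and $e(b')\le C$. Put $y_2=y_1+\delta b'$. Then $\pm2\sqrt\delta\,\zeta\le y_2$, so we may take $w=\sqrt\delta\,\zeta$ at $y_2$. Using $I_{y_2}(\zeta)\le I_{y_1}(\zeta)\le C$, we get $I_{y_2}(\zeta)\le C\sqrt\delta$. Finally, $\|\zeta\|^2\le e(y_2)I_{y_2}(\zeta)$. $\square$

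**Theorem 5.3.** *For each $x\in K$ there is a symmetric bilinear map $Z_x\colon V_x\times V_x\to V$ such that $Z_x(v):=Z_x(v,v)$ is the unique minimizer in (4.5). It satisfies $Z_x(x,v)=v$. If $(x,v,z)\in\mathcal Q$ and $0<\delta\le1$, then*
$$e(z)\le I_x(v)+\delta\quad\Longrightarrow\quad\|z-Z_x(v)\|\le C\delta^{1/4}, \tag{5.3}$$
*where $C$ depends only on upper bounds for $e(x)$ and $\|v\|_x$.*

*Proof.* Apply Lemma 5.2 with $v_1=v_2$ and $\alpha=(1,-1)$. It shows that minimizing sequences in (4.5) are Cauchy. This gives existence, uniqueness and (5.3).

Letting $\delta\to0$ in the lemma shows that $\sum\alpha_kZ_x(v_k)=0$ whenever $\sum\alpha_kv_k\otimes v_k=0$. Hence $Z_x$ is quadratic.

Let $P=(x,v,Z_x(v))$. Then $(x,v-\lambda x,P(\lambda))\in\mathcal Q$, and $e(P(\lambda))=I_x(v-\lambda x)$ by (4.4). So $Z_x(v-\lambda x)=P(\lambda)$, which gives $Z_x(x,v)=v$. $\square$

Since $Z_x(v)\in K$, the Cauchy–Schwarz inequality applies to the form $c(Z_x(\cdot,\cdot))$ for each $c\in E_+$. In particular,
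$$\|Z_x(v,w)\|^2\le I_x(v)I_x(w).$$

## 6. Medians of two points

We now show that any two points can be joined, up to a small error, by a parabola that nearly realizes their distance. This is the only place where (M2) is used.

**Proposition 6.1.** *Let $a,b\in K$ and $\varepsilon>0$. There are $\rho\in K$ and $w'\in V$ such that $\tilde a=a+\rho$ and $\tilde b=b+\rho$ are comparable, $(\tilde a,w',\tilde b)\in\mathcal Q$, and*
$$e(\rho)<\varepsilon,\qquad e(w')>F(a,b)-\varepsilon,\qquad\|Z_{\tilde a}(w')-\tilde b\|<\varepsilon,\qquad\|Z_{\tilde b}(w')-\tilde a\|<\varepsilon.$$

*Proof.* After adding a small multiple of $a+b$ to both points, we may assume that $r^{-2}a\le b\le r^2a$ with $r\ge1$. Let $\ell=d(a,b)$ and $t=1/(2n)$. All limits are taken as $n\to\infty$.

By (M2) with weights $(1-t,t)$ and the triangle inequality, there is $a_t\in K$ with
$$d(a,a_t)\le t\ell+t^2,\qquad d(a_t,b)\le(1-t)\ell+t^2.$$
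Put $k=(a_t-a)/t$ and $f_\sigma=(\sigma k-\sigma^2a)/(1+t\sigma)$ for $\sigma\in\Lambda_n$. With $\lambda=1+t\sigma>0$ we have
$$t^2f_\sigma=(1-\lambda)a+(1-\lambda^{-1})a_t.$$
By Lemma 4.1 and (2.2), there is $z$ dominating all the $f_\sigma$ with $e(z)\le\ell^2+O(t)$. Set $w=(k-tz)/2$. Then $\sigma^2a-2\sigma w+z\ge0$ on $\Lambda_n$, and Lemma 4.2 gives
$$P=(a',w,z')\in\mathcal Q,\qquad a'=a+n^{-2}z,\quad z'=z+n^{-2}a.$$

Next choose a measurement $(c_i)$ that attains $d(a,b)^2$ within $t^2$. Label it by
$$\sigma_i=\sqrt{c_i(b)/c_i(a)}-1\in[r^{-1}-1,\,r-1],$$
with $\sigma_i=0$ if $c_i(a)=0$. For this $\pi$ we have $\ell^2-t^2\le\pi_2(a)\le\ell^2$. Inequality (2.2) with $\lambda_i=1+\sigma_i$ gives
$$d(a_t,b)^2\ge\pi_2(a)-t\,\pi_1(k).$$
Hence $\pi_1(k)\ge2\ell^2-O(t)$, and so $\pi_1(w)\ge\ell^2-O(t)$. It follows that $\pi[P]\to0$.

Put $p(s)=a'+2sw+s^2z'$ and $b'=p(1)$. Represent $c_i$ on $P$ by vectors $\xi_i,\eta_i$ as in (4.1). Then $\sum_i|\eta_i-\sigma_i\xi_i|^2\to0$. Consequently
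$$e(a'+w)=\sum_i(1+\sigma_i)c_i(a)+o(1)\to F(a,b).$$
For $-1/r\le s\le1$ it also follows that the vectors
$$\Big(\sqrt{c_i(p(s))}\Big)_i\qquad\text{and}\qquad\Big((1+s\sigma_i)\sqrt{c_i(a)}\Big)_i$$
are at Euclidean distance $o(1)$.

Fix $s=1/r$. By the last observation, both $d(p(-s),b)$ and $d(p(-s),b')$ are at least $(1+s)\ell-o(1)$. By (2.3),
$$d(a,p(-s))\le s\ell+o(1),\qquad d(a,b')\le\ell+o(1).$$
Apply (M1) to $p(-s),b,b'$ with weights $\frac1{1+s},\theta,\theta$, where $\theta=\frac s{2(1+s)}$, using $a$ as a competitor. This yields
$$s\ell^2+\theta^2d(b,b')^2\le s\ell^2+o(1).$$
Thus $\|b'-b\|\to0$ by (2.1).

We can therefore choose $\rho\in K$ with $e(\rho)\to0$, $a'\le a+\rho$ and $b'\le b+\rho$. Put $w'=a'+w$. Since $(a',w',b')\in\mathcal Q$, also $(\tilde a,w',\tilde b)\in\mathcal Q$. Moreover $r^{-2}\tilde a\le\tilde b\le r^2\tilde a$, so $\|w'\|_{\tilde a}\le r$.

Label an arbitrary measurement by $\lambda_i=\sqrt{c_i(\tilde b)/c_i(\tilde a)}\le r$. Its gap on this parabola is
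$$2\sum_i\lambda_i\Big(\sqrt{c_i(\tilde a)c_i(\tilde b)}-c_i(w')\Big),$$
and each term is nonnegative. Hence
$$e(\tilde b)-I_{\tilde a}(w')\le2r\big(F(\tilde a,\tilde b)-e(w')\big)\to0.$$
Now (5.3) gives $\|Z_{\tilde a}(w')-\tilde b\|\to0$. The estimate at $\tilde b$ is symmetric. $\square$

## 7. A maximum principle

The following lemma is the central step. Given a nearly optimal measurement whose mean lies between $0$ and $e$, it produces one whose labels lie between $0$ and $1$.

**Lemma 7.1.** *Let $0\le B\le e$ and $M>0$. Let $\pi^n=(c_i,\lambda_i)$ be labelled measurements with $\pi_1^n=B$ and $\pi_2^n\le Me$. Let $P_n=(x_n,v_n,z_n)$ be a bounded sequence in $\mathcal Q$ with $\pi^n[P_n]\to0$. Assume that*
$$\lim_{\tau\to0}\ \limsup_{n\to\infty}\ \sum_{\operatorname{dist}(\lambda_i,\{0,1\})<\tau}c_i(x_n)=0. \tag{7.1}$$
*Then there are labelled measurements $\tilde\pi^n$ with labels in $[0,1]$ such that $\tilde\pi^n[P_n]\to0$.*

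*Proof.* We suppress the index $n$. Write
$$P(\lambda)=(1-\lambda)^2a-2\lambda(1-\lambda)w+\lambda^2b,$$
where $a=P(0)$, $b=P(1)$ and $w=v-z$. Then $(a,w,b)\in\mathcal Q$.

It suffices to prove that
$$F(a,b)\le e(w)+o(1). \tag{7.2}$$
Indeed, take a measurement $(\tilde c_i)$ that attains $F(a,b)$ within $1/n$. Choose $\mu_i\in[0,1]$ with $(1-\mu_i)\sqrt{\tilde c_i(a)}=\mu_i\sqrt{\tilde c_i(b)}$. Then
$$\tilde c_i(P(\mu_i))=2\mu_i(1-\mu_i)\Big(\sqrt{\tilde c_i(a)\tilde c_i(b)}-\tilde c_i(w)\Big),$$
and the sum of these terms tends to zero by (7.2).

Take $\rho,\tilde a,\tilde b,w'$ from Proposition 6.1 with $\varepsilon=1/n$. Both $w$ and $w'$ belong to $V_{\tilde a}$. Put
$$Z=Z_{\tilde a},\qquad\hat b=Z(w),\qquad h=w'-w.$$
Note that $e(\hat b)=I_{\tilde a}(w)\le e(b)$ and $I_{\tilde a}(w')\le e(\tilde b)$. Thus $\|\hat b\|$, $I_{\tilde a}(h)$, $\|h\|$ and $\|Z(w,h)\|$ are bounded in $n$.

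*Step 1.* We show that
$$\kappa:=\sum_i|c_i(b-\hat b)|\to0.$$
Fix $0<\tau<1$. If $|\lambda_i|\ge\tau$, evaluate the parabola $(\tilde a,w,\hat b)$ at $(1-\lambda_i)/\lambda_i$ and apply $c_i$. This gives
$$c_i(b-\hat b)\le\tau^{-2}c_i(P(\lambda_i))+(1+\tau^{-1})^2c_i(\rho).$$
If $|\lambda_i|<\tau$, then (4.1) gives
$$c_i(b-\hat b)\le c_i(P(1))\le2c_i(P(\lambda_i))+8c_i(x).$$
By (7.1), the sum of the positive parts of $c_i(b-\hat b)$ tends to zero. Since $\sum_ic_i(b-\hat b)\ge0$, the claim follows.

*Step 2.* We show that
$$B(\hat b-b)\to0,\qquad B(Z(w,h))-(e-B)(h)\to0. \tag{7.3}$$
Fix $R\ge1$. Let $\lambda_i'=\lambda_i$ if $|\lambda_i|\le R$, and $\lambda_i'=0$ otherwise. Put $B'=\sum_i\lambda_i'c_i$. The bound on $\pi_2$ gives $\|B-B'\|\le M/R$. Also $|B'(\hat b-b)|\le R\kappa$. Letting $n\to\infty$ and then $R\to\infty$ proves the first limit.

The truncation does not increase the second moment, so
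$$\sum_ic_i(P(\lambda_i'))\le\pi[P]+2M\|v\|/R.$$
For $k_i=\lambda_i'w-(1-\lambda_i')\tilde a$, Theorem 5.3 gives
$$Z(k_i)=P(\lambda_i')+(1-\lambda_i')^2\rho+\lambda_i'^2(\hat b-b).$$
Hence $\limsup_n\sum_ic_i(Z(k_i))\le C/R$, with $C$ independent of $R$. By Cauchy–Schwarz,
$$\big|B'(Z(w,h))-(e-B')(h)\big|=\Big|\sum_ic_i(Z(k_i,h))\Big|\le\Big(\sum_ic_i(Z(k_i))\Big)^{1/2}I_{\tilde a}(h)^{1/2}.$$
Letting $n\to\infty$ and then $R\to\infty$ proves the second limit.

*Step 3.* We have $B\ge0$, $Z(h)\in K$ and $\|Z(w')-b\|\to0$. Together with (7.3), this gives
$$0\le B(Z(h))=B(Z(w'))-B(\hat b)-2B(Z(w,h))=-2(e-B)(h)+o(1).$$
So $(e-B)(h)\le o(1)$.

The substitution $\lambda\mapsto1-\lambda$ preserves the hypotheses, with a different $M$. It exchanges $a$ with $b$ and $B$ with $e-B$, and it fixes $w$. The same argument at $\tilde b$, with the same $w'$, therefore gives $B(h)\le o(1)$. Adding the two inequalities yields $e(w')\le e(w)+o(1)$, and (7.2) follows. $\square$

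**Theorem 7.2.** *For $x\in K$ and $\|A\|\le1$ there is a generalized measurement $\pi$ on $[-1,1]$ with $\pi_1=A$ and $\pi_2(x)=G_x(A)$.*

*Proof.* Fix $\varepsilon>0$ and a finite set $S\subset V$. By upper semicontinuity, there is $\eta>0$ such that
$$G_{x+\rho}(A)\le G_x(A)+\varepsilon\qquad\text{whenever }\rho\in K,\ e(\rho)\le2\eta.$$
Since $V=K-K$, there is $\rho_0\in K$ with $e(\rho_0)\le\eta$ such that $S\subset V_y$ for $y=x+\rho_0$.

Apply Lemma 4.3 at $y$, with $M$ so large that eventually $e(\rho_n)\le\eta$. Write $x_n=y+\rho_n$. Along a subsequence, the measures $\sum_ic_i(x_n)\delta_{\lambda_i}$ converge vaguely. Choose $s_0\in(-1-\varepsilon,-1)$ and $s_1\in(1,1+\varepsilon)$ that are not atoms of the limit. After the affine change of labels taking $[s_0,s_1]$ to $[0,1]$, Lemma 7.1 applies. We obtain $\tilde\pi^n$ with labels in $[s_0,s_1]$ and $\tilde\pi^n[P_n]\to0$.

Let $\pi$ be any labelled measurement and $k\in V_{x_n}$. Applying (4.4) to $v_n+sk$ gives, for all real $s$,
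$$2s\big(\pi_1(k)-\langle v_n,k\rangle_{x_n}\big)\le\pi[P_n]+s^2I_{x_n}(k).$$
Hence
$$|\pi_1(k)-\langle v_n,k\rangle_{x_n}|^2\le\pi[P_n]\,I_{x_n}(k).$$
Use this for both $\pi^n$ and $\tilde\pi^n$. For $k\in S$ we have $I_{x_n}(k)\le I_y(k)$, so $\tilde\pi_1^n(k)\to A(k)$. For $k=v_n$ we get $(\tilde\pi_1^n-A)(v_n)\to0$. Therefore, by (4.2),
$$\tilde\pi_2^n(x)\le\tilde\pi_2^n(x_n)=2A(v_n)-e(z_n)+o(1)\le G_x(A)+\varepsilon+o(1).$$

Move each label to the nearest point of $[-1,1]$. This changes the mean by at most $\varepsilon$ in norm and does not increase the second moment. Since $\varepsilon$ and $S$ are arbitrary, compactness gives $\pi$ with $\pi_1=A$ and $\pi_2(x)\le G_x(A)$. Equality follows from (5.1). $\square$

## 8. The Jordan product

**Proposition 8.1.** *For all $x,y\in K$, $G_{x+y}=G_x+G_y$.*

*Proof.* Let $A$ be an extreme point of $[-e,e]$, and take $\pi$ from Theorem 7.2. The functions $\lambda\pm\frac12(1-\lambda^2)$ map $[-1,1]$ into itself. Hence $A\pm\frac12(e-\pi_2)\in[-e,e]$, which forces $\pi_2=e$. Thus $G_x(A)=e(x)$ for every $x\in K$.

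By Theorem 7.2, (5.1) and compactness, $G_x$ is weak\* lower semicontinuous on bounded sets. Let $G_x(\cdot,\cdot)$ be its polarization. If a bounded net $A_\alpha$ tends weak\* to $0$, then
$$G_x(B)\le\liminf_\alpha G_x(B+sA_\alpha)\le G_x(B)+\liminf_\alpha2sG_x(A_\alpha,B)+Cs^2$$
for all real $s$. Letting $s\to0$ from either side gives $G_x(A_\alpha,B)\to0$. So $G_x(\cdot,B)$ is weak\* continuous on bounded sets.

The quadratic form $N=G_{x+y}-G_x-G_y$ is nonnegative by superadditivity, and it vanishes at the extreme points of $[-e,e]$. By Cauchy–Schwarz, $N(\cdot,B)$ vanishes at these points for every $B$. The Krein–Milman theorem now gives $N=0$. $\square$

It follows that $A^2(x):=G_x(A)$ defines an element $A^2\in E$ with
$$0\le A^2\le\|A\|^2e. \tag{8.1}$$
Polarization gives a bounded commutative bilinear product $\circ$. Shifting labels shows that $(A+se)^2=A^2+2sA+s^2e$, so $e$ is its identity.

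*Proof of (3) $\Rightarrow$ (1) in Theorem 2.1.* By (8.1) and Theorem 3.1, it remains to verify the Jordan identity.

Fix $\|A\|\le1$. For $x\in K$ let $\Sigma_x$ be the nonempty compact set of generalized measurements satisfying the conclusion of Theorem 7.2. By (5.1), $\pi_2\ge A^2$ whenever $\pi_1=A$. Hence $\Sigma_{x+y}=\Sigma_x\cap\Sigma_y$. By compactness there is a single $\pi$ on $[-1,1]$ with
$$\pi_1=A,\qquad\pi_2=A^2.$$
Put $\Delta(f,g)=\pi(fg)-\pi(f)\circ\pi(g)$. Applying (5.1) after relabelling by $f$ shows that $\Delta(f,f)\ge0$.

Fix $x\in K$ with $e(x)=1$. Lemma 4.3 with $M\to\infty$ gives parabolas $P_n=(x_n,v_n,z_n)$ such that
$$x_n\to x,\qquad\limsup e(z_n)\le4,\qquad2A(v_n)-e(z_n)\ge A^2(x_n)-o(1).$$
Thus $\pi[P_n]\to0$. Let $(\xi,\zeta)$ be a weak\* cluster point of $(v_n,z_n)$ in $E^*\times E^*$. Then $\|\xi\|\le2$ and $\|\zeta\|\le4$. We continue to write $C(\xi)$ for the pairing with $C\in E$.

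For $|t|<1$ put
$$g_t(\lambda)=\frac\lambda{1-t\lambda},\qquad A_t=\pi(g_t),\qquad X_t=x-2t\xi+t^2\zeta,\qquad W_t=\xi-t\zeta.$$
The triple $(x_n-2tv_n+t^2z_n,\ v_n-tz_n,\ z_n)$ is a parabola, and its value at $g_t(\lambda)$ is $P_n(\lambda)/(1-t\lambda)^2$. Passing to the limit in (4.2), and in the gap of $\pi$ relabelled by $g_t$, we obtain
$$C^2(X_t)-2C(W_t)+e(\zeta)\ge0\quad\text{for all }C\in E, \tag{8.2}$$
$$\pi(g_t^2)(X_t)-2A_t(W_t)+e(\zeta)=0.$$
The functional $X_t$ is positive. Therefore $\Delta(g_t,g_t)(X_t)=0$, and equality holds in (8.2) at $C=A_t$.

Since $\|x-X_t\|\le8|t|$, it follows that
$$\Delta(g_t,g_t)(x)\le8|t|\,\|\Delta(g_t,g_t)\|.$$
Taking the supremum over $x$ shows that $\Delta(g_t,g_t)=0$ for $|t|<1/8$. By Cauchy–Schwarz, $\Delta(g_t,f)=0$ for every $f$. Expanding in $t$, we find that $\pi$ is multiplicative on polynomials. So the product is power-associative, and $A_t=\sum_{k\ge0}t^kA^{k+1}$.

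Write $L_k=L_{A^k}$. Differentiating the identity $A^2\circ A^2=A\circ(A\circ A^2)$, now known for all $A$, gives
$$4L_2L_1=L_3+L_1L_2+2L_1^3. \tag{8.3}$$
On the other hand, $A_t$ minimizes the left side of (8.2). So $(A_t\circ B)(X_t)=B(W_t)$ for all $B\in E$. The coefficients of $1$ and $t$ in this identity give
$$B(\xi)=(L_1B)(x),\qquad B(\zeta)=\big((2L_1^2-L_2)B\big)(x).$$
The coefficient of $t^2$ gives $(L_3B)(x)-2(L_2B)(\xi)+(L_1B)(\zeta)=0$. Since $x$ is arbitrary,
$$L_3=2L_1L_2+L_2L_1-2L_1^3.$$
Substitution in (8.3) yields $L_2L_1=L_1L_2$, which is the Jordan identity.

Thus $E$ is a JB-algebra. As it is a dual space, it is a JBW-algebra. The last assertion of Theorem 2.1 follows from the construction and the uniqueness of the product. $\square$

## 9. State spaces and purifications

Let $S$ be a compact convex subset of a locally convex Hausdorff space, and let $\operatorname{Aff}(S)$ be the space of continuous affine functions on $S$. Then $V=\operatorname{Aff}(S)^*$ is a base norm space, and its cone $K$ has base $S$.

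**Corollary 9.1.** *The set $S$ is affinely homeomorphic to the state space of a unital JB-algebra if and only if both of the following hold.*

1. *$(K,d)$ is a length space of nonnegative curvature.*
2. *For every $A\in\operatorname{Aff}(S)$, the function $x\mapsto G_x(A)$ is continuous on $S$.*

*Proof.* If $S$ is such a state space, then $\operatorname{Aff}(S)$ is a JB-algebra. Its bidual $E$ is a JBW-algebra whose product extends the original one [3, 11]. Theorem 2.1 gives both conditions.

Conversely, the first condition makes $E$ a JBW-algebra. The second says that the closed subspace $\operatorname{Aff}(S)$, which contains $e$, is closed under squares. It is therefore a unital JB-subalgebra, and its state space is $S$. $\square$

Uhlmann's theorem [22] represents the Bures distance as the quotient of the Hilbert–Schmidt distance under $\xi\mapsto\xi\xi^*$. Any representation of this kind forces Jordan structure, even when the map is not assumed to be quadratic. A related finite-dimensional phenomenon for Riemannian foliations was found by Mendes and Radeschi [16].

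**Corollary 9.2.** *Let $V$ be a base norm space, and let $X$ be a Hilbert space or, more generally, a length space of nonnegative curvature. Suppose that a surjection $\Pi\colon X\to K$ satisfies*
$$d(\Pi\xi,y)=\inf\{d_X(\xi,\eta)\mid\Pi\eta=y\}\qquad(\xi\in X,\ y\in K).$$
*Then $V^*$ is a JBW-algebra.*

*Proof.* The map $\Pi$ does not increase distances. Given $x,a_1,\ldots,a_m\in K$, lift $x$ to $\xi$. Then lift each $a_j$ to a point whose distance from $\xi$ is arbitrarily close to $d(x,a_j)$. Condition (M1) in $X$ gives (M1) in $K$. For (M2), lift $a_1,a_2$ in the same way and project an approximate median. Now apply Theorem 2.1. $\square$

## 10. Conclusion

The median problem for the Bures–Wasserstein divergence can be posed on the cone of any base norm space. We have shown that two conditions on its optimal value, an equality for two points and an inequality for three, hold exactly for the preduals of JBW-algebras. In particular, whether the dual space is a JBW-algebra depends only on the isometry class of $(K,d)$.

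The two-point equality entered only through Proposition 6.1, but our proof needs it there. We leave the following question open.

*For base norm spaces of arbitrary dimension, does (M1) alone imply that $V^*$ is a JBW-algebra?*
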